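# The Minimax $L^1$ Rate for One-Factor Copula Densities with Smooth Links in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-factor copula builds the dependence among $d$ variables from one latent variable and $d$ bivariate linking copulas. We determine the minimax $L^1$ risk for the copula density of $K$ of these variables, for every sample size $n$ and all $2\le K\le d$, up to constants depending only on the smoothness class. The linking densities are assumed positive, and their logarithms have $p\ge1$ derivatives of polynomial growth in normal scores. Gaussian, Clayton and Gumbel links qualify. The rate is
$$\min\Big\{1,\ \ K^{\frac{3p+1}{4p+2}}\,n^{-\frac{p}{2p+1}},\ \ K^{\frac12}\,n^{-\frac{p}{2p+2}}\Big\}.$$
In particular, the full joint density can be estimated consistently over this class if and only if $d=o(n^{p/(p+1)})$. One rank-based estimator attains the rate for all $p$, without any monotonicity of the links, although it is not computationally efficient. Observing the latent variable would not improve the rate. An explicit proxy estimator attains it up to an extra term $\sqrt K/d$ when the links are bounded away from zero, have $p\ge2$ bounded derivatives, and have uniformly increasing conditional means.

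## 1 Introduction

The factor copulas of Krupskii and Joe (2013) are designed for data with many variables. In the one-factor model, each variable is tied to a common latent factor by a bivariate linking copula. Krupskii and Joe (2022) showed that an average of the observed variables can serve as a proxy for the factor.

Ghanbari, Krupskiy, Tafakori and Wang (2025) combined this proxy with kernel smoothing. For $p$ times differentiable, stochastically increasing links, they state the pointwise error bound
$$O_p\big(n^{-p/(2p+2)}+\sqrt{\ln n/d}\big)$$
for the copula density of a fixed number $K$ of variables, as $d\to\infty$. This leaves three questions. Can the joint density of all the variables be estimated? Is the bivariate rate $n^{-p/(2p+2)}$ the right one? Is a large $d$, or any recovery of the factor, needed?

Most related theory treats a fixed dimension. Nagler and Czado (2016) obtained the bivariate rate for simplified vines. Vandermeulen and Ledent (2021) obtained the $L^1$ rate $n^{-1/3}$, up to logarithms, for finite mixtures of products of Lipschitz densities. Vandermeulen (2023) considered countable mixtures, and Chhor, Klopp and Tsybakov (2024) gave nearly sharp rates for bivariate densities of finite rank. A one-factor copula is a continuous mixture, and it generally has infinite rank.

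In growing dimension, Chakraborty and Dunson (2026) studied linear factor models with Gaussian noise and a non-parametric latent density. Their $L^1$ bounds for the observed density match in polynomial order in some regimes. In that model each variable has finitely many parameters, whereas here each has an unknown bivariate function.

We answer the three questions by finding the minimax $L^1$ rate jointly in $n$, $K$ and $d$. For fixed $K$ it is the univariate rate $n^{-p/(2p+1)}$, with no logarithmic factor. The bivariate exponent takes over at $K\asymp n^{1/(p+1)}$, and consistency is lost at $K\asymp n^{p/(p+1)}$. The number $d-K$ of auxiliary variables plays no role.

The upper bound has two ingredients. The first is an entropy bound for the observed densities, which can be much smaller than the entropy of their links. The second is an information inequality showing that unknown margins cost only $\sqrt{K/n}$, up to logarithms. We also show that, for bounded links, a version of the proxy estimator is optimal once $d$ is large enough and its bandwidth depends on $K$.

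Section 2 gives the model, the estimators and the results. Section 3 checks the assumptions for standard families, and Section 4 discusses limitations. The proofs of the results of Section 2 are in the Appendix.

## 2 Methodology

### 2.1 One-factor copula models

We observe $n$ independent copies $\boldsymbol X^{(i)}$ of $(X_1,\dots,X_d)$. The marginal distribution functions $F_j$ are continuous and unknown. The variables $U_j=F_j(X_j)$ are conditionally independent given a latent $V\sim U(0,1)$, and $(U_j,V)$ has copula density $c_j$. For $2\le K\le d$, the target is
$$c_{1:K}(u_1,\dots,u_K)=\int_0^1\prod_{j=1}^Kc_j(u_j,v)\,dv. \tag{1}$$
We use the $L^1$ loss, which is twice the largest error in the probability of an event.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For positive integers $p$ and $M$, let $\mathcal F_p(M)$ consist of the positive functions $c$ on $(0,1)^2$ with the following two properties. Every section $c(u,\cdot)$ and $c(\cdot,v)$ integrates to one. The function $\ell(z,w)=\log c(\Phi(z),\Phi(w))$ is $p$ times continuously differentiable, and
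$$|\partial^\alpha\ell(z,w)|\le M(1+|z|+|w|)^M,\qquad 1\le|\alpha|\le p. \tag{2}$$
These densities may be unbounded and may tend to zero at the boundary. Let $\mathcal C_K(p,M)$ be the set of densities (1) with all links in $\mathcal F_p(M)$.

Define
$$k_*=\min\{\sqrt K,\ n^{1/(2p+2)}\},\qquad m_*=(n/k_*)^{1/(2p+1)},\qquad \rho_p=\min\{1,\ \sqrt K\,m_*^{-p}\}. \tag{3}$$
Then $\rho_p$ is the rate displayed in the abstract, and $k_*=\min\{m_*,\sqrt K\}$.

### 2.2 Proposed non-parametric estimators

The *selection estimator* $\hat c^{\,S}$ uses only the ranks of the first $K$ variables.

- **Transforming the data to the uniform scale.** Let $R_j^{(i)}$ be the rank of $X_j^{(i)}$ in column $j$. Independently for each column, generate the order statistics $O'_{j,1}<\dots<O'_{j,n}$ of a new uniform sample, and set
$$\tilde U_j^{(i)}=O'_{j,R_j^{(i)}}. \tag{4}$$
This randomization underlies the construction of Baker (2008) and the empirical beta copula of Segers, Sibuya and Tsukahara (2017).

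- **Listing candidate densities.** For each pair $(p,M)$, take a smallest subset $\mathcal N_{p,M}$ of $\mathcal C_K(p,M)$ that is a $\rho_p$-net in $L^1$. It is finite by Proposition 2.1 below. List the members of all these nets as $g_1,g_2,\dots$, and give a member $g_s$ of $\mathcal N_{p,M}$ the penalty
$$\lambda_s=\{(\log|\mathcal N_{p,M}|+p+M)/n\}^{1/2}.$$

- **Selecting a candidate.** For $s\le t$ put $A_{st}=A_{ts}=\{g_s>g_t\}$. With $P_n$ the empirical measure of the rows (4), let
$$\operatorname{crit}(s)=\sup_t\Big\{\Big|P_n(A_{st})-\int_{A_{st}}g_s\Big|-\lambda_t\Big\}+\lambda_s .$$
Take $\hat c^{\,S}$ to be the first candidate whose criterion is within $1/n$ of the infimum. This is a penalized form of the minimum distance method of Yatracos (1985); see Devroye and Lugosi (2001).

The *proxy estimator* $\hat c^{\,P}$ is a projection-kernel version of the estimator of Ghanbari et al. (2025). It needs only sorting, averaging and one-dimensional integration.

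- **Computing two proxies.** Compute empirical distribution functions $\hat F_l$ from the first $\lfloor n/2\rfloor$ rows. Everything else uses the remaining $n'$ rows. For a column $j$, let $L$ be the set of indices in $\{1,\dots,d\}$ of the opposite parity. With independent standard normal variables $\zeta^{(i)}$, put
$$S_j^{(i)}=\frac1{|L|}\sum_{l\in L}\hat F_l(X_l^{(i)})+\frac{\zeta^{(i)}}{\sqrt{|L|}} .$$
If $S_j^{(i)}$ has rank $r$ among these $n'$ values, let $I_{ij}=((r-1)/n',\,r/n']$.

- **Estimating the links.** Let $m=\lceil m_*\rceil$. Let $\Pi(x,y)$ be the kernel of the orthogonal projection of $L^2[0,1]$ onto piecewise polynomials of degree less than $p$ on $m$ equal intervals. With (4) computed from the $n'$ rows, set
$$\check c_j(u,v)=\sum_i\Pi(u,\tilde U_j^{(i)})\int_{I_{ij}}\Pi(v,w)\,dw .$$
This function integrates to one in $u$. Let $\hat c_j(\cdot,v)$ be its positive part, rescaled to integrate to one.

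- **Integrating out the factor.** Define $\hat c^{\,P}$ by substituting $\hat c_j$ for $c_j$ in (1).

### 2.3 Asymptotic properties

All bounds hold for finite $n$, $K$ and $d$. The letter $C$ denotes constants that depend only on $p$ and $M$ and may change from line to line.

**Assumption 2.1.** The links $c_1,\dots,c_K$ belong to $\mathcal F_p(M)$.

**Assumption 2.2.** We have $p\ge2$, and for every $j\le d$,
$$c_j\ge 1/M,\qquad \|c_j\|_{C^p([0,1]^2)}\le M,\qquad \frac{d}{dv}E(U_j\mid V=v)\ge 1/M .$$

Here $\|\cdot\|_{C^p}$ is the largest supremum norm of a partial derivative of order $0$ to $p$. Assumption 2.2 is needed only for the proxy estimator. Its last condition is the slope condition in Remark 2.1 of Ghanbari et al. (2025).

**Proposition 2.1.** *Let $0<\varepsilon\le1$ and $\mu=(\sqrt K/\varepsilon)^{1/p}$. Then $\mathcal C_K(p,M)$ contains an $\varepsilon$-net in $L^1$ whose cardinality has logarithm at most*
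$$C\,K\mu\min\{\mu,\sqrt K\}.$$

**Proposition 2.2.** *Let $\mathrm{KL}_j$ be the Kullback–Leibler divergence of the law of $(V^{(i)},\tilde U_j^{(i)})_{i\le n}$ with respect to the law of $(V^{(i)},U_j^{(i)})_{i\le n}$. For $j\le K$, we have $\mathrm{KL}_j\le C(\log 2n)^C$ under Assumption 2.1, and $\mathrm{KL}_j\le C$ under Assumption 2.2. The divergence of the $n\times K$ array $(\tilde U_j^{(i)})$ with respect to $(U_j^{(i)})$ is at most $\sum_{j\le K}\mathrm{KL}_j$.*

**Theorem 2.1.** *Let $p$ and $M$ be positive integers, $n\ge2$ and $2\le K\le d$.*

*(a) Under Assumption 2.1, for all continuous margins,*
$$E\|\hat c^{\,S}-c_{1:K}\|_1\le C\rho_p .$$

*(b) There is $b_p>0$, depending only on $p$, such that every estimator $\hat c$ based on the complete data $(U_1^{(i)},\dots,U_d^{(i)},V^{(i)})_{i\le n}$ satisfies*
$$\sup_{c_1,\dots,c_d\in\mathcal F_p(M)}E\|\hat c-c_{1:K}\|_1\ge b_p\,\rho_p .$$
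*The supremum may be restricted to stochastically increasing links. If $p\ge2$ and $M$ exceeds a constant depending on $p$, it may be further restricted to links satisfying Assumption 2.2.*

**Remark 2.1.** The rate has the following interpretation. For accuracy $\varepsilon$, each link must be resolved to scale $1/\mu$, which suggests $\mu^2$ parameters per link. But $K$ variables locate the factor only to within about $K^{-1/2}$, so finer detail in the latent direction is largely averaged out. Proposition 2.1 shows that only $\mu\min\{\mu,\sqrt K\}$ parameters per link matter. Its proof does not require the links to be identifiable.

**Theorem 2.2.** *Under Assumption 2.2, for all continuous margins, $n\ge2$ and $2\le K\le d$,*
$$E\|\hat c^{\,P}-c_{1:K}\|_1\le C\Big(\rho_p+\frac{\sqrt K}{d}\Big).$$

**Remark 2.2.** Under Assumption 2.2, the proxy estimator therefore attains the rate $\rho_p$ whenever $d\ge m_*^{\,p}$. For the full density, $K=d$, this holds when $d\ge n^{p/(2p+2)}$. For fixed $K$ its error is $O(n^{-p/(2p+1)}+1/d)$, and both terms are smaller than those of Ghanbari et al. (2025). Their bound is pointwise and their conditions differ, so neither statement formally contains the other.

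## 3 Examples

Every positive copula density in $C^p([0,1]^2)$, such as the Frank density, lies in some $\mathcal F_p(M)$. For the Gaussian copula, $\ell$ is a quadratic polynomial, so (2) is immediate.

We next check two tail-dependent families. Call a smooth function *tempered* if it and each of its derivatives grow at most polynomially. Put $s(z)=-\log\Phi(z)$, $r=\phi/\Phi$ and $h=r/s$. Since $s\ge1-\Phi$, the Mills ratio bound gives $0<r,h\le C(1+|z|)$. Also
$$s'=-r,\qquad r'=-r(z+r),\qquad(\log s)'=-h,\qquad h'=h(h-z-r).$$
Hence $s$ and $\log s$ are tempered. Write $s=s(z)$ and $t=s(w)$.

For the Clayton copula with $\theta>0$,
$$\ell=\log(1+\theta)+(1+\theta)(s+t)-(2+1/\theta)\log(e^{\theta s}+e^{\theta t}-1).$$
The last logarithm has bounded derivatives of every positive order on $s,t\ge0$, so $\ell$ is tempered.

For the Gumbel copula with $\theta\ge1$, put $B=(s^\theta+t^\theta)^{1/\theta}$. Then
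$$\ell=s+t-B+(\theta-1)\log(st)+(1-2\theta)\log B+\log(B+\theta-1).$$
Here $\log B$ has bounded derivatives in $(\log s,\log t)$, the term $\log(B+\theta-1)$ has bounded derivatives in $\log B$, and $B\le s+t$. So $\ell$ is again tempered.

These bounds are uniform over compact parameter sets, and $\hat c^{\,S}$ does not depend on $p$. For any combination of such links, it therefore estimates the full density consistently whenever $d\le n^{1-\delta}$ for some fixed $\delta>0$.

For the class with $p=2$, Theorem 2.1 reads as follows.

| Dimension | Minimax $L^1$ risk | Bandwidth $1/m_*$ |
|---|---|---|
| $K\le n^{1/3}$ | $K^{7/10}n^{-2/5}$ | $K^{1/10}n^{-1/5}$ |
| $n^{1/3}\le K\le n^{2/3}$ | $K^{1/2}n^{-1/3}$ | $n^{-1/6}$ |
| $K\ge n^{2/3}$ | of order one | – |

## 4 Discussion

With smooth links, a one-factor structure makes the whole joint density estimable from a sample of size polynomial in the dimension, and Theorem 2.1 gives the exact polynomial. Proxies do not improve the worst-case rate. Their benefit is computational, since they lead to the explicit estimator of Theorem 2.2.

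The results are theoretical, and we report no numerical experiments. We have not addressed the following questions:

- whether the minimax rate can be attained in polynomial time for small $d$, or for tail-dependent links;
- the corresponding rates for nested, oblique and multi-factor copulas. The summability (9) below uses the fact that the latent variable is one-dimensional.

## Appendix

### A.1 Two lemmas

**Lemma A.1.** *Let $c\in\mathcal F_p(M)$ and $f(z\mid w)=\phi(z)e^{\ell(z,w)}$. For every $r>0$ there is $C_r$, depending on $r$ and $M$, such that*
$$f(z\mid w)\le C_r(1+|w|)^{C_r}(1+|z|)^{-r}.$$
*The same holds with the roles of $z$ and $w$ exchanged.*

*Proof.* Put $B=1+|z|+|w|$. By (2), $\log f(\cdot\mid w)$ varies by at most $C$ within distance $B^{-M}$ of $z$. Since $f(\cdot\mid w)$ integrates to one, $f(z\mid w)\le CB^M$. By symmetry $\phi(w)e^{\ell(z,w)}\le CB^M$, so $f(z\mid w)\le CB^Me^{(w^2-z^2)/2}$. Use the first bound when $|z|\le2|w|$ and the second otherwise. ∎

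Let $q_1,\dots,q_K$ be positive probability densities on $(0,1)$. Let $H_j$ be the Hilbert space of functions $g$ with $\int g=0$ and $\|g\|^2=\int g^2/q_j<\infty$, and put $H=\bigoplus_jH_j$. Let $\mathbb H$ be the space of functions on $(0,1)^K$ with squared norm $\int g^2/\prod_jq_j$. By the Cauchy–Schwarz inequality, this norm dominates the $L^1$ norm. Define $\mathcal E:H\to\mathbb H$ by
$$\mathcal E(\gamma)(x)=\prod_{j=1}^K\{q_j(x_j)+\gamma_j(x_j)\}.$$

**Lemma A.2.** *(a) For $l\ge0$, the $l$th derivative satisfies $\|D^l\mathcal E(\gamma)\|\le\exp\{(\|\gamma\|+l)^2/2\}$.*

*(b) Let $\gamma(t)$ and $\Delta(t)$ be bounded measurable $H$-valued functions, let $\nu$ be a finite measure, and put $\Gamma(t)=\mathcal E(\sqrt2\,\gamma(t))$. Then*
$$\Big\|\int D\mathcal E(\gamma(t))\Delta(t)\,\nu(dt)\Big\|^2\le\sum_{j=1}^K\int_0^1\Big\|\int\Delta_j(x,t)\,\Gamma(t)\,\nu(dt)\Big\|^2\frac{dx}{q_j(x)}. \tag{5}$$

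*Proof.* We have $\|\mathcal E(\gamma)\|^2=\prod_j(1+\|\gamma_j\|^2)\le e^{\|\gamma\|^2}$, also for complex $\gamma$. For unit vectors $h_1,\dots,h_l$, apply Cauchy's formula on the unit polydisc to the polynomial $\mathcal E(\gamma+\sum_i\tau_ih_i)$. This gives (a).

For (b), note that $\mathbb H$ is the orthogonal sum of the spaces $\bigotimes_{j\in S}H_j$ over $S\subset\{1,\dots,K\}$. Write $\gamma_T=\bigotimes_{j\in T}\gamma_j$. The $S$-component of the integral on the left of (5) is $\sum_{j\in S}\int\Delta_j\otimes\gamma_{S\setminus j}\,d\nu$. By the Cauchy–Schwarz inequality and $|S|\le2^{|S|-1}$, the left side is at most
$$\sum_j\sum_{T\subset\{1,\dots,K\}}2^{|T|}\Big\|\int\Delta_j\otimes\gamma_T\,d\nu\Big\|^2 .$$
This equals the right side, because the $T$-component of $\Gamma$ is $2^{|T|/2}\gamma_T$. ∎

### A.2 Proof of Proposition 2.1

We first treat conditional densities with smooth square roots. As in Le Cam's one-step construction, we use a coarse preliminary approximation followed by a linear correction.

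**Lemma A.3.** *Fix $A\ge1$ and a probability measure $\pi$ on $[0,1]$. Consider all densities $\int\prod_{j\le K}\psi_j(x_j,y)^2\,\pi(dy)$ on $(0,1)^K$, where $\psi_j\ge0$, $\|\psi_j\|_{C^p}\le A$, and $\int\psi_j(x,y)^2dx=1$ for every $y$. For $0<\varepsilon\le1$, this set has an $\varepsilon$-net in $L^1$ of log-cardinality at most $CA^2K\mu\min\{\mu,\sqrt K\}$.*

*Proof.* It suffices to obtain radius $C\varepsilon$ and then rescale $\varepsilon$.

*Step 1: a net for the links.* The admissible functions $\psi$ contain a supremum-norm $\delta$-net of log-cardinality at most $C(A/\delta)^{2/p}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Let $\psi_j^0$ be a net point within $\delta$ of $\psi_j$.

Squared Hellinger distance is subadditive over products, so the two mixtures are within $2\sqrt K\delta$ in $L^1$. Taking $\delta=\varepsilon/\sqrt K$ gives the bound $CA^2K\mu^2$.

It remains to prove the bound $CA^2K^{3/2}\mu$. For this we take the coarser value $\delta=\sqrt{\varepsilon/K}$. The number of tuples $(\psi_j^0)$ then has logarithm at most
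$$CA^2K(K/\varepsilon)^{1/p}=CA^2K^{1+1/(2p)}\mu\le CA^2K^{3/2}\mu .$$

Fix one tuple, and split $[0,1]$ into $N=\lceil A\sqrt K\rceil$ equal cells. Each mixture is a convex combination, with fixed weights, of the mixtures over the cells. So it suffices to cover the mixtures over one cell, with radius $C\varepsilon$ and log-cardinality $CAK\mu$.

*Step 2: linearization in a cell.* Write $y=y_0+t/N$ with $0\le t\le1$, and let $\nu$ be the conditional law of $t$. Put
$$b_j(x)=\psi_j^0(x,y_0),\qquad q_j=\frac{b_j^2+1/K}{1+1/K},\qquad\gamma_j=(\psi_j^0)^2-q_j,\qquad\Delta_j=\psi_j^2-(\psi_j^0)^2 .$$
Then
$$\max\{b_j,K^{-1/2}\}\le\sqrt{2q_j},\qquad|\psi_j^0-b_j|\le K^{-1/2},\qquad|\partial_t^l\psi_j^0|\le K^{-1/2}\quad(1\le l\le p). \tag{6}$$
Leibniz' rule and the identity $b_j^2-q_j=(q_j-1)/K$ give $\|\partial_t^l\gamma_j\|\le CK^{-1/2}$ in $H_j$ for $0\le l\le p$. Similarly $\|\Delta_j\|\le C\delta$. Hence, in $H$,
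$$\|\gamma^{(l)}(t)\|\le C\quad(0\le l\le p),\qquad\|\Delta(t)\|^2\le C\varepsilon. \tag{7}$$

The mixture over the cell is $\int\mathcal E(\gamma+\Delta)\,d\nu$. By Taylor's formula and Lemma A.2(a), it is within $C\varepsilon$ of
$$\int\mathcal E(\gamma)\,d\nu+\int D\mathcal E(\gamma)\Delta\,d\nu. \tag{8}$$
The first term is fixed, so we must cover the second.

*Step 3: the latent direction.* Let $\Gamma$ be as in Lemma A.2. Define $\mathcal T:L^2(\nu)\to\mathbb H$ by $\mathcal Tg=\int g\,\Gamma\,d\nu$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its nonzero singular values, with orthonormal right singular vectors $h_i$.

By (7), Lemma A.2(a) and the chain rule, $\|\Gamma^{(l)}\|\le C$ for $0\le l\le p$. In particular $\sum_i\sigma_i^2=\int\|\Gamma\|^2d\nu\le C$.

Replace $\Gamma$ by its Taylor polynomials of degree $p-1$ on $k$ equal intervals. The resulting operator has rank at most $pk$ and is within $Ck^{-p}$ of $\mathcal T$ in Hilbert–Schmidt norm. Thus
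$$pk\,\sigma_{2pk}^2\le\sum_{i>pk}\sigma_i^2\le Ck^{-2p}.$$
It follows that $\sigma_i\le Ci^{-p-1/2}$, and therefore
$$\sum_i\sigma_i^{1/p}\le C. \tag{9}$$

*Step 4: the observed direction.* Put
$$D_j=\psi_j-\psi_j^0,\qquad E_j=\psi_j+\psi_j^0-2b_j,\qquad D_{K+j}=\sqrt K\,D_jE_j .$$
Then $\Delta_j=2b_jD_j+K^{-1/2}D_{K+j}$. Both $D_j$ and $E_j$ are bounded by $3K^{-1/2}$ and have $C^p$ norm at most $4A$ in $x$. Leibniz' rule and the interpolation inequality $\|g^{(l)}\|_\infty\le C\|g\|_\infty^{1-l/p}\|g\|_{C^p}^{l/p}$ now give
$$\|D_j(\cdot,t)\|_{C^p}\le CA\qquad\text{for all }j\le2K\text{ and all }t.$$

Let $e_1,e_2,\dots$ be the orthonormal Legendre polynomials on $(0,1)$. They satisfy $\sum_aa^{2p}\langle g,e_a\rangle^2\le C\|g\|_{C^p}^2$. This standard bound follows from Bessel's inequality for their $p$th derivatives, which are orthogonal for the weight $x^p(1-x)^p$. Define
$$\theta_{jai}=\sigma_i\iint D_j(x,t)\,e_a(x)\,h_i(t)\,dx\,\nu(dt),\qquad j\le 2K .$$

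Apply (5) to the difference of two admissible $\Delta$'s, and use the first bound in (6). The corresponding linear terms in (8) differ by at most $C\|\theta-\theta'\|_{\ell^2}$. Moreover, Bessel's inequality gives
$$\sum_{j,a,i}a^{2p}\sigma_i^{-2}\theta_{jai}^2\le CA^2K .$$
So $\theta$ lies in an ellipsoid with semi-axes $CA\sqrt K\sigma_ia^{-p}$, each repeated $2K$ times. By (9), the number of semi-axes of length at least $s$ is
$$J(s)\le2K\sum_i\big(CA\sqrt K\sigma_i/s\big)^{1/p}\le CAK(\sqrt K/s)^{1/p}.$$

The coordinates with semi-axes below $\varepsilon$ have total norm at most $\varepsilon$. A volume comparison covers the remaining ellipsoid, with semi-axes $r_l\ge\varepsilon$, by at most $\prod_l(3r_l/\varepsilon)$ balls of radius $\varepsilon$. The logarithm of this product is
$$J(\varepsilon)\log3+\int_\varepsilon^\infty J(s)\,\frac{ds}s\le CAK\mu .$$
This is the bound required in Step 1. ∎

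To prove Proposition 2.1, change variables by $u=\Phi(z)$, $z=z(x)=\tan(\pi(x-1/2))$ and $v=\Phi(w)$. This preserves $L^1$ distances. The conditional density of $x$ given $w$ has square root $\psi=\{z'(x)f(z\mid w)\}^{1/2}$, where $z'(x)=\pi(1+z^2)$.

By (2), every derivative of $\psi$ of order at most $p$ is bounded by $C(1+|z|+|w|)^Cf(z\mid w)^{1/2}$. By Lemma A.1, the $C^p$ norm of $\psi$ on the window $i\le w\le i+1$ is therefore at most $A_i=C(1+|i|)^C$, for each $i\in\mathbb Z$.

Apply Lemma A.3 to window $i$ with accuracy $\varepsilon e^{|i|}$. If this accuracy exceeds one, use a single density instead. Combine the nets with the weights $\Phi(i+1)-\Phi(i)$. The radius is at most
$$2\varepsilon\sum_ie^{|i|}\{\Phi(i+1)-\Phi(i)\}\le C\varepsilon,$$
and the log-cardinality is at most
$$CK\mu\min\{\mu,\sqrt K\}\sum_iA_i^2e^{-|i|/p}\le CK\mu\min\{\mu,\sqrt K\}.$$
Moving the net points into $\mathcal C_K(p,M)$ at most doubles the radius. Rescaling $\varepsilon$ completes the proof. ∎

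### A.3 Proof of Proposition 2.2

Given the latent values, the columns of either array are independent. The last assertion follows from the chain rule and the data processing inequality.

Fix $j$. The pairs $(V^{(i)},U_j^{(i)})$ correspond one-to-one to a triple $(R,O,Y)$. Here $R$ is the rank vector of the $U_j^{(i)}$, $O$ is their vector of order statistics, and $Y_r$ is the latent value in the row of rank $r$. The vector $R$ is independent of $(O,Y)$. Given $O$, the $Y_r$ are independent with densities $c_j(O_r,\cdot)$.

The randomized sample corresponds to $(R,O',Y)$, where $O'$ is an independent copy of $O$. By the chain rule and convexity,
$$\mathrm{KL}_j=E\,\mathrm{KL}\Big(\operatorname{Law}(Y)\,\Big\|\,\bigotimes_rc_j(O_r',\cdot)\Big)\le\sum_{r=1}^nE\,\mathrm{KL}\big(c_j(O_r,\cdot)\,\|\,c_j(O_r',\cdot)\big). \tag{10}$$

Under Assumption 2.2, the $r$th divergence is at most $M^3(O_r-O_r')^2$. Since $\operatorname{Var}O_r\le1/(4n)$, we get $\mathrm{KL}_j\le C$.

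Under Assumption 2.1, put $h_z(w)=\phi(w)e^{\ell(z,w)}$. Use $\partial_zh_z=h_z\,\partial_z\ell$, the mean value theorem, (2) and Lemma A.1 to obtain
$$\mathrm{KL}(h_z\|h_{z'})\le\int(h_z-h_{z'})\{\ell(z,w)-\ell(z',w)\}\,dw\le C(1+|z|+|z'|)^C(z-z')^2 .$$
We apply this with $Z_r=\Phi^{-1}(O_r)$ and $Z_r'=\Phi^{-1}(O_r')$.

The function $\Phi(1-\Phi)/\phi$ is bounded, so $Z_r$ is a Lipschitz function of $\log\{O_r/(1-O_r)\}$. That variable is distributed as the difference of the logarithms of independent gamma variables with shapes $r$ and $n+1-r$. Its variance is at most $2/r+2/(n+1-r)$. Hence $\sum_rE(Z_r-Z_r')^2\le C\log2n$.

Let $T=3\sqrt{\log 2n}$. The event that all $|Z_r|$ and $|Z_r'|$ are at most $T$ contributes at most $C(\log2n)^C$ to (10). With $Z$ standard normal, its complement contributes at most
$$Cn^2E\{(1+|Z|)^C\mathbf 1(|Z|>T)\}\le Cn^2e^{-T^2/4}\le C.\qquad∎$$

### A.4 Proof of Theorem 2.1

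Write $\rho=\rho_p$. We use the entropy inequality
$$E_QF\le\mathrm{KL}(Q\|P)+\log E_Pe^F. \tag{11}$$

**Part (a).** Write $c=c_{1:K}$. The loss is at most 2, so we may assume $\rho<1$. Put
$$\xi=\sup_{s,t}\Big(\Big|P_n(A_{st})-\int_{A_{st}}c\Big|-\lambda_s-\lambda_t\Big)_+ .$$
The definition of the criterion gives, for all $s$ and $t$,
$$\tfrac12\|g_s-g_t\|_1\le\operatorname{crit}(s)+\operatorname{crit}(t),\qquad\operatorname{crit}(t)\le\tfrac12\|g_t-c\|_1+2\lambda_t+\xi .$$
Therefore, for every $t$,
$$\|\hat c^{\,S}-c\|_1\le3\|g_t-c\|_1+8\lambda_t+4\xi+2/n. \tag{12}$$

Choose $g_t\in\mathcal N_{p,M}$ within $\rho$ of $c$. With $\varepsilon=\rho$ we have $\mu=m_*$, so Proposition 2.1 gives
$$\log|\mathcal N_{p,M}|\le CKm_*k_*=Cn\rho^2 .$$
Thus $\lambda_t\le C\rho$.

Suppose first that $P_n$ were computed from the true $U_j^{(i)}$. Since $\sum_se^{-n\lambda_s^2}\le1$, Hoeffding's inequality would give $P(\xi>x)\le2e^{-2nx^2}$, and hence $Ee^{n\xi^2}\le3$. For the actual rows (4), inequality (11) and Proposition 2.2 then give
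$$E\xi^2\le CK(\log2n)^C/n\le CKn^{-2p/(2p+1)}\le C\rho^2 .$$
Substituting these bounds in (12) proves (a).

**Part (b).** In this part, constants depend only on $p$.

*Construction.* Let $c^0(u,v)=1+a(2u-1)(2v-1)$. Fix $a\in(0,1/10)$ so small that every copula density with $\|c-1\|_{C^p}\le5a$ lies in $\mathcal F_p(1)$.

Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=\int u\varphi(u)\,du=0$. Small constants $\kappa,b\in(0,1)$ will be chosen in that order. Put
$$J=\lfloor K/2\rfloor,\qquad m=8\lceil m_*\rceil,\qquad\eta=b\rho/\sqrt K,\qquad\varphi_s(u)=\varphi\big(2m(u-\tfrac14)-s+1\big)\quad(1\le s\le m).$$

If $\kappa\sqrt K\ge1$, let $k=\lfloor\min\{\kappa\sqrt K,n^{1/(2p+2)}\}\rfloor$ and $\chi_t(v)=\varphi(kv-t+1)$ for $1\le t\le k$. Otherwise let $k=1$ and $\chi_1(v)=2v-1$. In both cases $\kappa k_*/2\le k\le m$.

For $\omega\in\{0,1\}^{Jmk}$ define
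$$c_j^\omega(u,v)=c^0(u,v)+\eta\sum_{s,t}\omega_{jst}\varphi_s(u)\chi_t(v)\quad(j\le J),\qquad c_j^\omega=c^0\quad(j>J).$$
These functions have uniform margins. The perturbation has $C^p$ norm at most $C\eta m^p\le Cb$, so for small $b$ all the links lie in $\mathcal F_p(1)$.

The quantity $\partial_v\int_0^uc_j^\omega(x,v)\,dx$ equals $-2au(1-u)$ plus a term that is bounded by $Cb$ and vanishes unless $1/4\le u\le3/4$. So the links are stochastically increasing for small $b$. Their conditional means have slope $a/3$, so Assumption 2.2 holds when $p\ge2$ and $M\ge3/a$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is a set $\Omega$ consisting of $0$ and at least $2^{Jmk/8}$ other vectors, with pairwise Hamming distances at least $Jmk/8$.

*Separation of the observed densities.* Fix distinct $\omega,\omega'\in\Omega$, and put $w_{jt}=\sum_s(\omega_{jst}-\omega'_{jst})\varphi_s$. Then
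$$|w_{jt}|\le1,\qquad\sum_{j,t}\|w_{jt}\|_2^2\ge Jk\|\varphi\|_2^2/16. \tag{13}$$
For functions $g_t$ of $(u_{J+1},\dots,u_K)$ with $\sum_t|g_t|\le1$, consider the test function
$$F=\sum_{t=1}^kg_t\,\operatorname{Im}\prod_{j\le J}\Big(1+\frac{\mathrm i\,w_{jt}(u_j)}{\sqrt J}\Big).$$
It satisfies $|F|\le\sqrt e$.

Each $w_{jt}$ is orthogonal to $c^0(\cdot,v)$, so its conditional mean given $V=v$ is at most $\eta$ in absolute value. Put $\bar g_t(v)=E(g_t\mid V=v)$, which does not depend on $\omega$. Conditioning on $V$ and expanding the product gives
$$E_\omega F-E_{\omega'}F=\frac\eta{\sqrt J}\sum_{t,t'}\int\bar g_t\chi_{t'}\,dv\ \sum_j\langle w_{jt},w_{jt'}\rangle+O(J\eta^2). \tag{14}$$

If $\kappa\sqrt K\ge1$, take $g_t=\chi_t(\hat V)$, where
$$\hat V=\frac12+\frac3{a(K-J)}\sum_{j=J+1}^K\Big(U_j-\frac12\Big).$$
Given $V=v$, this statistic has mean $v$ and variance at most $C/K$. The $\chi_t$ have disjoint supports, so
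$$\sum_t|\bar g_t(v)-\chi_t(v)|\le Ck/\sqrt K\le C\kappa .$$
By (13), the main term of (14) is at least $\sqrt J\eta\,(\|\varphi\|_2^4/16-C\kappa)$. Choose $\kappa$ so that the bracket is at least $\|\varphi\|_2^4/32$.

If $\kappa\sqrt K<1$, take $g_1=2u_K-1$. Then $\int\bar g_1\chi_1\,dv=a/9$, and the main term is at least $\sqrt J\eta\,a\|\varphi\|_2^2/144$.

Since $\sqrt J\eta\le b$, the remainder in (14) is at most half the main term for small $b$. In both cases,
$$\|c^\omega_{1:K}-c^{\omega'}_{1:K}\|_1\ge b\rho/C. \tag{15}$$

*Information.* The laws $P_\omega$ of the complete data satisfy
$$\mathrm{KL}(P_\omega\|P_0)\le2nJ\eta^2\le2b^2Jm_*k_*\le Cb^2Jmk .$$
For small $b$ this is at most $\frac1{16}\log(|\Omega|-1)$. Under this condition, Theorem 2.5 of Tsybakov (2009) states that, for every estimator, there is an $\omega\in\Omega$ under which the error is at least half the minimal separation with probability at least $1/4$. Together with (15), this proves (b). ∎

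### A.5 Proof of Theorem 2.2

The next lemma shows that the proxy has bias of order $1/d$, although its error has order $d^{-1/2}$. Such second-order behavior is familiar from the small-variance expansions of Chesher (1991).

**Lemma A.4.** *Let Assumption 2.2 hold. Let $L$ be a set of $d'\ge1$ indices, let $G_l:[0,1]\to[0,1]$ be measurable, and let $\zeta$ be an independent standard normal variable. Put*
$$S=\frac1{d'}\sum_{l\in L}G_l(U_l)+\frac{\zeta}{\sqrt{d'}}.$$
*Suppose that $g(v)=E(S\mid V=v)$ satisfies $g'\ge1/(2M)$. Let $W=F_S(S)$, where $F_S$ is the distribution function of $S$, and define*
$$\beta(W)=|E(V-W\mid W)|+E\{(V-W)^2\mid W\}.$$
*Then $E\beta(W)\le C/d'$.*

*Proof.* Put $Y=S-g(V)$ and $\sigma^2(v)=d'\operatorname{Var}(S\mid V=v)\in[1,2]$. The functions $g'$, $g''$ and $\sigma'$ are bounded by $C$. We first show that, for continuous $h$ with $|h|\le1$ and for $0\le\tau\le1$,
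$$\big|E\{h(g(V)+\tau Y)\,Y\}\big|\le C/d'. \tag{16}$$

Given $V$, the variable $\sqrt{d'}\,Y$ is $\zeta$ plus a sum of $d'$ independent centered terms, each bounded by $1/\sqrt{d'}$. For any $|h_1|\le1$, the function $y\mapsto E\{(y+\zeta)h_1(y+\zeta)\}$ has third derivative bounded by $C(1+|y|)$. Lindeberg's replacement argument therefore shows that the expectation in (16) equals
$$\frac{1}{\sqrt{d'}}\,E\big\{Z\,\Psi(\tau Z/\sqrt{d'})\big\}+O(1/d'),\qquad\Psi(x)=\int_0^1h(g+x\sigma)\,\sigma\,dv,$$
where $Z$ is standard normal.

If $h_0$ is a primitive of $h$, then
$$\Psi(x)=\int_0^1\{h_0(g+x\sigma)\}'\,\frac{\sigma}{g'}\,dv+O(|x|).$$
Integrate by parts and use the fact that $h_0$ is 1-Lipschitz. This gives $|\Psi(x)-\Psi(0)|\le C|x|$. Since $EZ=0$, (16) follows.

Taking $\tau=1$ in (16) gives $E|E(Y\mid S)|\le C/d'$. Integrating (16) over $\tau$ gives $|Eh_0(S)-Eh_0(g(V))|\le C/d'$. So the laws of $S$ and $g(V)$ are within $C/d'$ in the Wasserstein distance of order one.

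Let $r$ be the inverse of $g$, extended linearly to $\mathbb R$. It is increasing, with a bounded Lipschitz derivative. Since $V=r(S)-r'(S)Y+O(Y^2)$,
$$E|E(V\mid S)-r(S)|\le C/d',\qquad E\{V-r(S)\}^2\le C/d'.$$

The pair $(r(S),W)$ is the monotone coupling of the laws of $r(S)$ and $V=r(g(V))$. This coupling is optimal for both absolute and squared cost. Hence
$$E|r(S)-W|\le C/d',\qquad E\{r(S)-W\}^2\le C/d'.$$
The lemma follows because $S$ and $W$ generate the same $\sigma$-field. ∎

We now prove the theorem. The estimator is a density, so we may assume $\rho=\rho_p<1$.

Almost surely $\hat F_l(X_l)=G_l(U_l)$, where $G_l$ is the empirical distribution function of a uniform sample. By Markov's inequality, outside an event of probability $Cn^{-1/2}\le C\rho$, the average of $\sup_u|G_l(u)-u|$ over each parity class is at most $1/(2M^2)$. Condition on a first subsample with this property. Lemma A.4 then applies to both proxies, with $d'\ge d/3$.

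We use the standard bounds
$$\int|\Pi(x,y)|\,dy\le C,\qquad\|\Pi(x,\cdot)\|_2\le C\sqrt m,\qquad\|c_j-(\Pi\otimes\Pi)c_j\|_\infty\le Cm^{-p}.$$
For a tuple $\Delta=(\Delta_j)_{j\le K}$, write $|\Delta|_v^2=\sum_j\int\Delta_j(u,v)^2du$.

*Step 1: bias.* Let $W^{(i)}$ be the variables of Lemma A.4 for the proxy used in column $j$. Given these, the $U_j^{(i)}$ are independent with densities $f_{ij}(u)=E\{c_j(u,V^{(i)})\mid W^{(i)}\}$. Taylor's formula gives
$$|f_{ij}(u)-c_j(u,w)|\le M\{\beta(W^{(i)})+|W^{(i)}-w|\}.$$

Let $\bar c_j$ be the image under $\Pi\otimes\Pi$ of $\sum_if_{ij}(u)\mathbf 1(w\in I_{ij})$. Put $B_j=\bar c_j-c_j$ and $N_j=\check c_j-\bar c_j$. Both integrate to zero in $u$. We have
$$|B_j(u,v)|\le Cm^{-p}+C\sum_i\int_{I_{ij}}|\Pi(v,w)|\,\{\beta(W^{(i)})+|W^{(i)}-w|\}\,dw .$$
The right side depends on $j$ only through its parity. The $W^{(i)}$ form a uniform sample, so Lemma A.4 gives
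$$E\int|B|_v\,dv\le C\sqrt K\,(m^{-p}+d^{-1}+n^{-1/2})\le C(\rho+\sqrt K/d). \tag{17}$$

*Step 2: noise.* Let $\Gamma(v)$ be any nonrandom function with values in a Hilbert space and with $\|\Gamma\|\le C$. We claim that
$$E\iint N_j^2\le\frac{Cm^2}n,\qquad E\int\Big\|\int N_j(u,v)\Gamma(v)\,dv\Big\|^2du\le\frac{Cm}n. \tag{18}$$

First replace $\tilde U_j^{(i)}$ by $U_j^{(i)}$. Given the $W^{(i)}$, each quantity under the expectation is $\|\Sigma\|^2$, where $\Sigma$ is a sum of $n'$ independent centered Hilbert space vectors. Their norms are at most $s=Cm/n$ in the first case and $s=C\sqrt m/n$ in the second.

For such sums, $P(\|\Sigma\|>x)\le2\exp\{-x^2/(2n's^2)\}$ (Pinelis, 1994, Theorem 3.5). Hence $E\exp\{\|\Sigma\|^2/(4n's^2)\}\le3$.

Given the latent values, the proxy is independent of column $j$. Restoring $\tilde U_j^{(i)}$ therefore changes the joint law of the proxy and the column by a divergence of at most $\mathrm{KL}_j\le C$. Inequality (11) now gives (18).

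*Step 3: the linear term.* Define
$$\Lambda_v\Delta=\sum_{j\le K}\Delta_j(u_j,v)\prod_{l\le K,\ l\ne j}c_l(u_l,v).$$
When each $\Delta_j$ integrates to zero in $u$, the summands are orthogonal in the space $\mathbb H$ built from $q_l=c_l(\cdot,v)$. Hence
$$\|\Lambda_v\Delta\|_1\le\sqrt M\,|\Delta|_v. \tag{19}$$
With (18), this gives $E\|\int\Lambda_vN\,dv\|_1\le C\sqrt{Km^2/n}$.

For a second bound, split $[0,1]$ into $\lceil\sqrt K\rceil$ equal cells. In the cell with left endpoint $v_0$, take $q_j=c_j(\cdot,v_0)$ and $\gamma_j(v)=c_j(\cdot,v)-q_j$. Then $\|\gamma(v)\|\le C$ and $\Lambda_vN=D\mathcal E(\gamma(v))N(\cdot,v)$.

Regard $\Gamma(v)=\mathcal E(\sqrt2\gamma(v))$ as taking values in the orthogonal sum of the spaces $\mathbb H$ of the different cells. Apply (5) in each cell, and then the Cauchy–Schwarz inequality over the cells:
$$\Big\|\int\Lambda_vN\,dv\Big\|_1^2\le C\sqrt K\sum_j\int\Big\|\int N_j(u,v)\Gamma(v)\,dv\Big\|^2du .$$
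By (18), the two bounds combine to give
$$E\Big\|\int\Lambda_vN\,dv\Big\|_1\le C\sqrt{Km\min\{m,\sqrt K\}/n}\le C\rho. \tag{20}$$

*Step 4: the remainder.* Put $\Delta=B+N$ and
$$R_v=\Big\|\prod_j\hat c_j(\cdot,v)-\prod_jc_j(\cdot,v)-\Lambda_v\Delta\Big\|_1 .$$
If $|\Delta|_v\ge1$, then (19) gives $R_v\le C|\Delta|_v$.

Suppose $|\Delta|_v<1$. With $\check c_j$ in place of $\hat c_j$, Lemma A.2(a) bounds the remainder by $C|\Delta|_v^2$. Since $c_j\ge1/M$, the negative part of $\check c_j$ is at most $M\Delta_j^2$. Consequently $\|\hat c_j-\check c_j\|_1\le2M\|\Delta_j\|_2^2$ at this $v$, and
$$\Big\|\prod_j\hat c_j-\prod_j\check c_j\Big\|_1\le\prod_j\big(1+2M\|\Delta_j\|_2^2\big)-1\le C|\Delta|_v^2 .$$

In both cases,
$$R_v\le C\min\{|\Delta|_v,|\Delta|_v^2\}\le C\big(|B|_v+|N|_v^2\big).$$
By (18), $E\int|N|_v^2\,dv\le CKm_*^2/n$. The quantity $Km_*^2/n$ equals $\rho\,m_*^{1-p}$ if $k_*=\sqrt K$, and equals $\rho^2$ if $k_*=m_*$. It is at most $\rho$ in either case. Combining this with (17), (19) and (20) proves the theorem. ∎
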